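\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{A short proof of uniform exact penalization in simple bilevel
variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimization of a convex function over the $\varepsilon$-solutions of a
monotone Minty variational inequality is considered. Bigi and Tomassini
proved that one penalty parameter is exact for all the cutting plane
approximations of this problem. We obtain their theorem from a single
comparison of function values, with no subdifferentials, multipliers or
limits of sets. The proof also provides an explicit threshold of order
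$1/\varepsilon$, whose constant cannot be improved. Finally, the convergence
of the corresponding cutting plane method is recovered, together with a
bound on the number of penalty updates.
\end{abstract}

\begin{keyword}
Exact penalization \sep Minty gap function \sep Cutting planes \sep
Simple bilevel problem
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec1}

A monotone variational inequality often has many solutions, and selecting
one of them by a further criterion leads to a problem with two levels. This
paper deals with the model
\begin{align}
\min\{f(x)\mid x\in C,\ \langle G(x),y-x\rangle\ge 0\ \ \forall y\in C\},
\tag{OPVI}\label{OPVI}
\end{align}
in which a convex function $f$ ranks the equilibria of a continuous monotone
operator $G$ on a compact convex set $C$.

Iterative regularization is a common way to treat \eqref{OPVI} (see, e.g.,
\cite{KaYo21,SaYo25}), and the Minty gap function has been used as a penalty
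term in \cite{DDDP19}. In these schemes the relative weight of the lower
level is driven to infinity in order to reach a solution. A finite weight is
enough once the lower level is relaxed by a tolerance $\varepsilon>0$, as
shown in \cite{BLS22} for affine operators. Bigi and Tomassini \cite{BT25}
handled general monotone operators by replacing the Minty gap function with
the approximation generated by a set of cuts $B\subseteq C$. Their main
result \cite[Theorem~6]{BT25} states that the exact penalty parameters stay
bounded as $B$ ranges over all the subsets of $C$. They first prove
exactness for a fixed $B$. Then they build a limit set for an arbitrary
sequence of sets of cuts, get the uniform convergence of suitable gap
functions from Dini's theorem, and pass to the limit in the optimality
conditions to contradict a constraint qualification. Generalized gradients
and limits of sets are also the tools of their later study of nonconvex
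semi-infinite programs \cite{BT26}.

We show that none of these steps is needed. Around an infeasible minimum
point of the penalized problem, the positive part in the penalty can be
dropped. By convexity, the point minimizes the resulting function over the
whole of $C$. Comparing it with a solution of the lower level, which does
not depend on $B$, bounds the penalty parameter.

The closest earlier ideas belong to the classical theory of a single convex
program (see \cite{Bu91} for its history). Reading a penalty threshold off a
Slater point is due to Zangwill \cite{Za67}, whose argument goes through the
point where the segment from an infeasible point to the Slater point enters
the feasible region. Alternatively, one can prove that a Lagrange multiplier
exists, that every larger parameter is exact \cite{Be75}, and that a Slater
point bounds the multipliers (see, e.g., \cite{NeOz09}). Either route could
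be adapted to the present setting, and no novelty is claimed for thresholds
of this form. The proof below is a shortened variant of these arguments,
which needs neither the boundary point nor the multiplier. The contribution
is to notice that it gives exactness and uniformity at once, with the best
possible constant.

Section~\ref{sec2} sets up the problems and, to keep the paper
self-contained, proves the classical fact that the lower level is solvable.
Section~\ref{sec3} contains the proof of the theorem and an example on the
sharpness of the threshold. Section~\ref{sec4} draws the consequences for
the cutting plane method.

\section{Bilevel variational problem}\label{sec2}

We work under the hypotheses of \cite{BT25}:
\begin{itemize}
\item[-] \textbf{(A1)} $C$ is a nonempty compact convex subset of
$\mathbb{R}^n$,
\item[-] \textbf{(A2)} $f$ is a real-valued convex function on
$\mathbb{R}^n$,
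\item[-] \textbf{(A3)} $G$ is a continuous map of $\mathbb{R}^n$ into itself
such that $\langle G(x)-G(y),x-y\rangle\ge0$ for all $x$ and $y$.
\end{itemize}
The diameter of $C$ is denoted by $D$, and the maximum of $\|G\|$ on $C$ by
$\bar G$.

\subsection{General framework}

The lower level is used only in its Minty form
\begin{align}
\text{find}\quad x^*\in C:\ \langle G(y),x^*-y\rangle\le0\quad\forall y\in C.
\tag{MVI}\label{MVI}
\end{align}
Its solvability is well known \cite{Br65,HaSt66} and is taken for granted in
\cite{BT25}. We include a proof by averaging projected steps, a technique
that goes back to Bruck \cite{Br77}.

\begin{proposition}\label{exist}
Under \textbf{(A1)} and \textbf{(A3)}, problem \eqref{MVI} has a solution.
\end{proposition}
\begin{proof}
Given an integer $N\ge1$, set $h=1/\sqrt N$, pick $u_1\in C$ and let
$u_{i+1}$ be the projection of $u_i-hG(u_i)$ onto $C$. Projecting does not
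increase the distance from any $y\in C$, and monotonicity gives
$\langle G(u_i),u_i-y\rangle\ge\langle G(y),u_i-y\rangle$. Hence
\[
\|u_{i+1}-y\|^2\le\|u_i-y\|^2-2h\langle G(y),u_i-y\rangle+h^2\bar G^2 .
\]
Summing over $i=1,\dots,N$ shows that $w_N=(u_1+\dots+u_N)/N\in C$ satisfies
\[
\langle G(y),w_N-y\rangle\le\frac{D^2+\bar G^2}{2\sqrt N}
\qquad\forall y\in C.
\]
Since $C$ is compact, $\{w_N\}_N$ has a cluster point, which solves
\eqref{MVI}. \qed
\end{proof}

\subsection{Inexactness and cuts}

Fix $\varepsilon>0$. A set of cuts $B\subseteq C$ generates the function
\[
\psi^M_B(x):=\sup\{\langle G(y),x-y\rangle\mid y\in B\},
\]
and $\psi^M:=\psi^M_C$ is the Minty gap function. If $B$ is nonempty, then
$\psi^M_B$ is finite, convex and continuous, as the supremum of affine
functions that are $\bar G$-Lipschitz and uniformly bounded on $C$. The two
problems to be compared are the inexact bilevel problem
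\begin{align}
\min\{f(x)\mid x\in C,\ \psi^M_B(x)\le\varepsilon\}
\tag{$(\varepsilon,B)$-OPMVI}\label{Con}
\end{align}
and its penalized version with parameter $\rho>0$,
\begin{align}
\min\{f(x)+\rho(\psi^M_B(x)-\varepsilon)^+\mid x\in C\},
\tag{$P(\rho,\varepsilon,B)$}\label{Pen}
\end{align}
where $t^+=\max\{t,0\}$. If $B$ is empty, then $\psi^M_B\equiv-\infty$ and
the two problems are the same.

Let $\rho_B\in[0,+\infty]$ be the infimum of the numbers $r>0$ such that,
for all $\rho\ge r$, every optimal solution to \eqref{Pen} is an optimal
solution to \eqref{Con}. This is the exact penalty parameter of \cite{BT25},
written as an infimum since it need not be attained (see Example~\ref{ex}).
Its finiteness is not assumed.

\section{Uniform exact penalization}\label{sec3}

Choose any solution $x^*$ to \eqref{MVI} and set
\[
\Delta:=f(x^*)-\min\{f(x)\mid x\in C\}.
\]
This number is finite and depends neither on $B$ nor on $\varepsilon$.
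Moreover, \eqref{MVI} gives $\psi^M_B(x^*)\le0$ for every $B\subseteq C$.
The next statement contains both Proposition~4 and Theorem~6 of \cite{BT25}.

\begin{theorem}\label{main}
Under \textbf{(A1)-(A3)}, let $\rho>0$ satisfy $\rho\ge\Delta/\varepsilon$.
Then, for every $B\subseteq C$, each optimal solution to \eqref{Pen} is an
optimal solution to \eqref{Con}. In particular,
\[
\sup_{B\subseteq C}\rho_B\le\frac{\Delta}{\varepsilon}<+\infty .
\]
\end{theorem}
\begin{proof}
Let $x$ solve \eqref{Pen} and suppose $\psi^M_B(x)>\varepsilon$. This
inequality persists in a neighborhood of $x$, where the penalized objective
therefore equals $f+\rho\psi^M_B-\rho\varepsilon$. Thus $x$ is a local,
hence global, minimum point of the convex function $f+\rho\psi^M_B$ on $C$.
Comparing it with $x^*$ gives
\[
f(x)+\rho\varepsilon<f(x)+\rho\psi^M_B(x)\le f(x^*)+\rho\psi^M_B(x^*)
\le f(x^*),
\]
so that $\rho\varepsilon<\Delta$, a contradiction. Hence $x$ is feasible for
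\eqref{Con}, and it is optimal because the two objectives agree on the
feasible region. \qed
\end{proof}

The two problems actually have the same optimal solutions for such $\rho$.
Indeed, \eqref{Pen} has a solution by compactness, so the theorem shows that
the optimal values are equal, and every solution to \eqref{Con} attains this
value in \eqref{Pen}.

Monotonicity has been used only to produce $x^*$, so the theorem holds for
any continuous $G$ for which \eqref{MVI} is solvable. This last ingredient
cannot be removed. If $\rho_C$ is finite for every $\varepsilon>0$, then the
penalized problems provide points $x_\varepsilon\in C$ with
$\psi^M(x_\varepsilon)\le\varepsilon$, and their cluster points as
$\varepsilon\downarrow0$ solve \eqref{MVI}.

The following example shows that $\Delta/\varepsilon$ cannot be replaced by
$c\Delta/\varepsilon$ for any constant $c<1$.

\begin{example}\label{ex}
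Take $C=[0,1]$, $f(x)=-x$ and $G(x)=x$, so that $x^*=0$ and $\Delta=1$.
Given $0<\varepsilon\le1/5$, let $B=\{y\}$ with
$y=\varepsilon(1+2\varepsilon)$. The point $1$ is infeasible for
\eqref{Con}, since
\[
\psi^M_B(1)-\varepsilon=y(1-y)-\varepsilon
=\varepsilon^2(1-4\varepsilon-4\varepsilon^2)>0 .
\]
The penalized objective has slope $-1$ on the feasible interval
$[0,y+\varepsilon/y]$ and slope $\rho y-1$ on the rest of $C$. Hence $1$
solves \eqref{Pen} if $\rho\le1/y$, while $y+\varepsilon/y$ is the only
solution if $\rho>1/y$. Therefore $\rho_B=1/y$, and we get
\[
\frac{1}{1+2\varepsilon}\cdot\frac{\Delta}{\varepsilon}
\le\sup_{B\subseteq C}\rho_B\le\frac{\Delta}{\varepsilon}.
\]
On the other hand, $\psi^M(x)=x^2/4$ on $C$. With all the cuts, the
penalized objective has slope $\rho x/2-1$ for $x>2\sqrt\varepsilon$, which
gives $\rho_C=1/\sqrt\varepsilon$. Thus a single cut may require a much
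larger penalty than the full gap function.
\end{example}

\section{Algorithms}\label{sec4}

Uniform exactness is what allows cuts to be added while the penalty
parameter stays bounded. Algorithm~\ref{alg} restates the basic method of
\cite{BT25}, whose target is the problem with $B=C$, namely
\begin{align}
\min\{f(x)\mid x\in C,\ \psi^M(x)\le\varepsilon\}.
\tag{$\varepsilon$-OPMVI}\label{Full}
\end{align}

\begin{algorithm}[h]
\caption{(\cite[Algorithm 1]{BT25})}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $B_0=\{y_0\}\subseteq C$, $\rho=\rho_0>0$,
$\sigma>1$, positive $\delta_k\downarrow0$
\For{$k=0,1,\dots$}
\State compute a solution $x_k$ to $(P(\rho,\varepsilon,B_k))$
\While{$\psi^M_{B_k}(x_k)>\varepsilon$}
\State replace $\rho$ by $\sigma\rho$ and recompute $x_k$
\EndWhile
\State \textbf{if} $\psi^M(x_k)\le\varepsilon$ \textbf{then stop}
\State pick $y_{k+1}\in C$ with
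$\langle G(y_{k+1}),x_k-y_{k+1}\rangle>
\max\{\varepsilon,\psi^M(x_k)-\delta_k\}$
\State $B_{k+1}=B_k\cup\{y_{k+1}\}$
\EndFor
\end{algorithmic}
\end{algorithm}

The cut at line 8 exists because the right-hand side is smaller than
$\psi^M(x_k)$. Theorem~\ref{main} and the standard argument of Kelley
\cite{Ke60} give the convergence result \cite[Theorem~7]{BT25}, along with a
count of the penalty updates.

\begin{theorem}\label{conv}
Under \textbf{(A1)-(A3)}, Algorithm~\ref{alg} increases $\rho$ at most
\[
\left\lceil\log_\sigma\max\left\{1,
\frac{\Delta}{\varepsilon\rho_0}\right\}\right\rceil
\]
times in total. If the run is finite, its last iterate solves \eqref{Full}.
If it is infinite, all the cluster points of $\{x_k\}_k$ do.
\end{theorem}
\begin{proof}
By Theorem~\ref{main}, the $m$-th increase can occur only if
$\rho_0\sigma^{m-1}<\Delta/\varepsilon$, which is the first claim.

Let $v$ be the optimal value of \eqref{Full}. The feasible points of this
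problem are not penalized in $(P(\rho,\varepsilon,B_k))$, so $f(x_k)\le v$
for all $k$. As $f$ is continuous, only feasibility remains to be checked,
and for a finite run it is the stopping criterion. In an infinite run,
$j>k$ implies $y_{k+1}\in B_j$ and thus
$\langle G(y_{k+1}),x_j-y_{k+1}\rangle\le\psi^M_{B_j}(x_j)\le\varepsilon$.
Consequently,
\[
\psi^M(x_k)-\delta_k<\langle G(y_{k+1}),x_k-y_{k+1}\rangle
\le\varepsilon+\bar G\|x_k-x_j\| .
\]
Letting $k<j$ run over consecutive indices of a subsequence that converges
to $\bar x$, we obtain $\psi^M(\bar x)\le\varepsilon$. \qed
\end{proof}

The count of the updates does not depend on how the cuts are chosen in $C$.
Hence it also applies to the other two algorithms of \cite{BT25}, which have
the same inner loop.

\section*{Conclusions}

A solution of the lower level satisfies every cut with slack at least
$\varepsilon$. Together with the fact that local minima of convex functions
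are global, this is all that uniform exact penalization requires, and it
yields the threshold $\Delta/\varepsilon$.

Any positive upper bound on $\max_C f-\min_C f$, divided by $\varepsilon$,
is therefore a penalty parameter that never has to be updated.
Example~\ref{ex} shows that the order $1/\varepsilon$ is unavoidable when
the cuts are arbitrary, even if the full problem needs much less. It would
be of interest to find rules for selecting the cuts that keep the penalty
parameter close to $\rho_C$.

\end{document}
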